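# Testing common structure in Gaussian factor models without independence across subjects: sharp detection boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far apart the loading spaces of two high-dimensional factor models must be for a test to separate them, when the test must be valid under any dependence between the two panels. Each panel is Gaussian and serially independent, with unit-variance white noise, a known number of factors and a known lower bound on their strength. For pervasive factors, and sample sizes $T_1,T_2$ whose ratio is of smaller order than the dimension, the critical angle is of order $(T_1T_2)^{-1/4}$, and we find its constant. For weak factors, and equal sample sizes proportional to the dimension, we find two exact boundaries: one against arbitrary alternatives and one against alternatives with independent panels. Each has a phase transition strictly above the threshold at which principal components detect the factors. Below it, no valid test has nontrivial worst-case power, even against orthogonal loadings. All boundaries are attained by explicit eigenvalue tests.

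## 1 Introduction

Factor models summarize a large panel of time series by a few latent series and a matrix of loadings. When the same variables are recorded for two subjects, a basic question is whether the two loading matrices span the same space. Düker and Pipiras (2024) proposed a Wald test of this hypothesis for pervasive factors, with a chi-squared limit and consistency against fixed alternatives. A distinctive feature of their null theory is that every assumption concerns one panel at a time. They rely on this when comparing the United States and South Korea, whose economies cannot be treated as independent (their Appendix A).

This work asks how far any test can improve on such results while keeping that feature. One may try to detect closer alternatives, or to allow weaker factors. We find the exact limit in both directions for Gaussian panels of dimension $d$ with white noise. The lower bounds extend to every model class containing this one.

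For pervasive factors and equal sample sizes $T$, the smallest detectable angle between the loading spaces is of order $T^{-1/2}$. If independence were known, angles smaller by nearly a factor $d^{1/4}$ could be detected. Proposition 4.1 gives the exact constant and also covers unequal sample sizes.

For weak factors, the question is whether anything can be detected. Let $\theta$ be a lower bound on the eigenvalues of $\Lambda_k'\Lambda_k$, where $\Lambda_k$ is the loading matrix of panel $k$. For $d=T$, Propositions 4.2 and 4.3 give the last two rows of the following table.

| Dependence allowed between the panels | Orthogonal loadings are detectable for |
|---|---|
| none | $\theta>1$ |
| any under the null, none under the alternative | $\theta>\theta_{\rm ind}\approx1.89$ |
| any under both hypotheses | $\theta>\theta_{\rm dep}\approx2.98$ |

The first row is the classical threshold of Baik et al. (2005) and Paul (2007). The other two are sharp. Thus, for $1<\theta<\theta_{\rm ind}$, both factors are visible, yet two *independent* panels with orthogonal loadings cannot be told from two dependent panels with identical loadings.

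Tests for equality of loading spaces or eigenspaces include those of Silin and Fan (2020), Koo et al. (2023), Liao and Todorov (2024) and Fan et al. (2024). They treat independent samples or different periods of one process. The closest optimality result is that of Brahma et al. (2026), who find the minimax rate for subspace equality in two independent networks. Angles between sample eigenspaces in high dimensions are studied by Chandak and Yun (2026) and Yoon et al. (2026).

Much less is known when only the marginal models are specified. Cocci and Plagborg-Møller (2021) derive worst-case standard errors for moments with unknown correlations. Hang et al. (2026) test equality of distributions under any coupling within independent pairs, and show that the usual root-$n$ rate in kernel distance survives. To our knowledge, no detection boundary for loading spaces has been obtained with the dependence between subjects left free.

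Section 2 states the problem and gives a first example. Section 3 introduces the tests, Section 4 contains the results, and Section 5 concludes. The proofs are in Appendices A–E.

*Notation:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\overline{\rm tr}\,A={\rm tr}(A)/d$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$, and $\preceq$ is the semidefinite order. A rotation is any orthogonal matrix. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 2 Hypothesis testing problem

### 2.1 Two-subject factor model

For $k=1,2$, we observe the $d\times T_k$ matrix $X^k$ with columns
$$X_t^k=\Lambda_kF_t^k+\varepsilon_t^k,\qquad t=1,\dots,T_k.\tag{2.1}$$
Within each panel, the vectors $F_t^k\sim\mathcal N(0,I_r)$ and $\varepsilon_t^k\sim\mathcal N(0,I_d)$ are all independent. The eigenvalues of $\Lambda_k'\Lambda_k$ lie in $[\theta_k,M\theta_k]$. Here $r$ and $M>1$ are fixed, and $r,\theta_1,\theta_2$ are known. The joint law of $(X^1,X^2)$ may be any law with these marginals.

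Let $P_k$ be the projection onto ${\rm col}(\Lambda_k)$. The largest principal angle between the loading spaces is $\varphi=\arcsin\|P_1-P_2\|$.

### 2.2 Hypotheses and risks

The null hypothesis $H_0$ consists of all joint laws with $\varphi=0$. For $\phi\in(0,\pi/2]$, we consider two alternatives:

- $H_{\rm dep}(\phi)$: all joint laws with $\varphi\ge\phi$;
- $H_{\rm ind}(\phi)$: those among them under which $X^1$ and $X^2$ are independent.

For $\bullet\in\{{\rm dep},{\rm ind}\}$, the minimax risk over tests $\psi$ with values in $[0,1]$ is
$$\mathcal R_\bullet(\phi)=\inf_\psi\Big\{\sup_{H_0}{\rm E}\,\psi+\sup_{H_\bullet(\phi)}{\rm E}(1-\psi)\Big\}.$$
If the risk tends to zero, a uniformly consistent test exists. If it tends to one, the worst-case power of every test is asymptotically at most its size. The risk $\mathcal R_{\rm ind}$ measures the cost of not assuming independence when it happens to hold.

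**Example 2.1.** Let $r=1$, let $e$ be a unit vector and put $\Pi=I-ee'$. For $v>0$ and a sign $\sigma$, draw $g\sim\mathcal N(0,v\Pi/d)$ and set
$$\Lambda_1=\sqrt{\theta_1}(e+g),\qquad\Lambda_2=\sqrt{\theta_2}(e+\sigma g).$$
Independently of $g$, draw independent factor paths $F^k\in\mathbb R^{T_k}$ and then the errors. Given the factors, the errors are jointly Gaussian and standard within each panel, with
$${\rm Cov}(\varepsilon_s^1,\varepsilon_t^2\mid F^1,F^2)=\omega F_s^1F_t^2\,\Pi$$
on the event $\{|\omega|\,\|F^1\|\|F^2\|\le1\}$, and zero cross-covariance otherwise. Given $g$, each panel follows (2.1).

Now average over $g$. Given the factors, the data are Gaussian. On the above event, $(\sigma,\omega)$ affects their law only through the cross-covariance
$$(\sigma\delta+\omega)F_s^1F_t^2\,\Pi,\qquad\delta=v\sqrt{\theta_1\theta_2}/d.$$
Hence the null model $(\sigma,\omega)=(1,-\delta)$ reproduces the alternative $(-1,\delta)$. Likewise, the null model $(1,-2\delta)$ reproduces the independent alternative $(-1,0)$.

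## 3 Testing procedures

### 3.1 Motivation

Each panel confines its loading space to a set of candidates. Without independence, the two estimation errors may point in opposite directions, so a valid test can only ask whether the two sets overlap. For pervasive factors the sets are round. For weak factors they are elongated along the noise eigenvectors with large sample eigenvalues, and a good test must use this.

### 3.2 Assumptions

**Assumption P** (pervasive factors). $d,T_1,T_2\to\infty$, $\theta_k\asymp d$ and $\max_kT_k=o(d\min_kT_k)$.

**Assumption W** (weak factors). $T_1=T_2=T\to\infty$, $d/T\to\gamma\in(0,\infty)$, and $\theta_1=\theta_2=\theta$ is fixed.

Under Assumption P, put $\rho_k=\sqrt{d/(T_k\theta_k)}$. Under Assumption W, let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$, including its atom at zero if $\gamma>1$. For $\vartheta>\sqrt\gamma$, put
$$\ell_\vartheta=(1+\vartheta)\Big(1+\frac\gamma\vartheta\Big),\qquad q_\vartheta=\frac{\vartheta^2-\gamma}{\vartheta(\vartheta+\gamma)},\qquad c_\vartheta(x)=\frac{\gamma(1+\vartheta)}{\vartheta(\ell_\vartheta-x)}.$$
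A factor of strength $\vartheta$ produces a sample eigenvalue near $\ell_\vartheta$. The squared overlap of its loading direction with the corresponding eigenvector tends to $q_\vartheta$. The function $c_\vartheta$ describes how the remainder spreads over the other eigenvectors, so that $q_\vartheta+\int c_\vartheta\,d\mu=1$. We drop the subscript when $\vartheta=\theta$.

For $\tau>0$, let $w=\sqrt{c/(c+\tau^2)}$ on $[0,\ell)$ and $w=1$ on $[\ell,\infty)$. Define
$$a(\tau)=q+\int cw\,d\mu,\qquad b(\tau)=\int w\,d\mu,\qquad J(\tau)=\int\sqrt{c(c+\tau^2)}\,d\mu.$$
We will use the identities
$$J=\int\frac cw\,d\mu=\int(c+\tau^2)w\,d\mu,\qquad q+J=a+\tau^2b.\tag{3.1}$$

### 3.3 The test statistics

Let $S_k=X^kX^{k\prime}/T_k$. Collect its $r$ leading eigenvalues in the diagonal matrix $\widehat L_k$ and their eigenvectors in $\widehat U_k$. Put $\widehat P_k=\widehat U_k\widehat U_k'$.

*Test 1.* Set $\widetilde U_k=\widehat U_k\big(I_r-(d/T_k)\widehat L_k^{-1}\big)^{-1/2}$ and $D=1-\sigma_{\min}(\widetilde U_1'\widetilde U_2)$, with $D=0$ if this is undefined. Reject if $D>(1+\epsilon)\rho_1\rho_2$.

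*Test 2.* Set $G_k=\widehat P_k-(I-\widehat P_k)w(S_k)$. Reject if $\lambda_{r+1}(G_1+G_2)>0$.

*Test 3.* Define $f=w$ on $[0,\ell]$, and $f(\ell_\vartheta)=\big(a-\int c_\vartheta w\,d\mu\big)/q_\vartheta$ for $\vartheta\ge\theta$. Reject if the $r$th smallest eigenvalue of $f(S_1)^{-1}+f(S_2)^{-1}$ exceeds $1/b$.

With a constant weight $w$, Test 2 reduces to the comparison of principal components in Krzanowski (1979). It is also a weighted relative of the rank test discussed in Appendix B.4 of Düker and Pipiras (2024).

## 4 Detection boundaries

### 4.1 Pervasive factors

**Proposition 4.1.** *Suppose (2.1) and Assumption P, and let $\phi=t\sqrt{\rho_1\rho_2}$ with $t>0$ fixed. Then $\mathcal R_{\rm dep}(\phi)\to1$ if $t<2$, and $\mathcal R_{\rm dep}(\phi)\to0$ if $t>2$. The same holds for $\mathcal R_{\rm ind}$ with $\sqrt2$ in place of $2$. Test 1 with small fixed $\epsilon$ attains both boundaries.*

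**Remark 4.1.** Take $e=d^{-1/2}(1,\dots,1)'$, $\theta_k=d$ and $T_1=T_2=T\asymp d$. With $v\asymp1/T$, the models of Example 2.1 then satisfy the one-panel assumptions of Düker and Pipiras (2024) w.h.p. Hence no test can extend their consistency result (their Proposition 4.1) to all angles of order $o(T^{-1/2})$. If independence were known, (A.2) below shows that $D$ would detect all angles of larger order than $T^{-1/2}d^{-1/4}$.

### 4.2 Weak factors

**Proposition 4.2.** *Suppose (2.1), Assumption W and $\theta>\sqrt\gamma$. Fix $\phi\in(0,\pi/2]$ and put $\tau=\cot(\phi/2)$.*

*(i) If $J(\tau)>q$, then $\mathcal R_{\rm dep}(\phi)\to1$.*

*(ii) If $J(\tau)<q$, then $\mathcal R_{\rm dep}(\phi)\to0$, and Test 2 is uniformly consistent.*

The second boundary involves $\alpha=\big(\int\sqrt c\,d\mu\big)^2$. This is the squared Hellinger affinity between the limiting spectral measures of $S_k$ in a loading direction of strength $\theta$ and in a noise direction.

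**Proposition 4.3.** *Suppose (2.1), Assumption W and $\theta>\sqrt\gamma$. Fix $\phi\in(0,\pi/2]$.*

*(i) If $\alpha>1/2$, then $\mathcal R_{\rm ind}(\phi)\to1$.*

*(ii) If $\alpha<1/2$, the equation $2b(\tau)\big(q+J(\tau)\big)=1$ has a unique root $\tau_0>0$, and*
$$\cos\phi_0=\frac{b(\tau_0)}{a(\tau_0)-b(\tau_0)}$$
*defines an angle $\phi_0\in(0,\pi/2)$. Then $\mathcal R_{\rm ind}(\phi)\to1$ if $\phi<\phi_0$, and $\mathcal R_{\rm ind}(\phi)\to0$ if $\phi>\phi_0$. In the latter case, Test 3 with $\tau$ slightly above $\tau_0$ is uniformly consistent.*

**Corollary 4.1.** *Suppose (2.1) and Assumption W. As equations in $\theta$, $\alpha=1/2$ and $J(1)=q$ have unique roots $\theta_{\rm ind}$ and $\theta_{\rm dep}$.*

*(i) If $0<\theta<\theta_\bullet$, then $\mathcal R_\bullet(\phi)\to1$ for every $\phi\in(0,\pi/2]$. If $\theta>\theta_\bullet$, then $\mathcal R_\bullet(\phi)\to0$ for $\phi$ close enough to $\pi/2$.*

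*(ii) One has $\theta_{\rm ind}>\max\{\sqrt\gamma,\gamma\}$ and $q_{\theta_{\rm ind}}<\frac12<q_{\theta_{\rm dep}}<\frac23$.*

*(iii) Let $r=1$ and $\theta>\sqrt\gamma$, and allow only tests based on $\widehat P_1,\widehat P_2$ and the eigenvalues of $S_1,S_2$. For every $\phi$, the risk against $H_{\rm ind}(\phi)$ then tends to one if $q<1/2$, and the risk against $H_{\rm dep}(\phi)$ tends to one if $q<2/3$.*

By (ii) and (iii), the leading eigenvectors alone do not attain either threshold. For $\gamma=1$ they require at least $\theta=2$ and $\theta=3$, while numerical integration gives $\theta_{\rm ind}\approx1.89$ and $\theta_{\rm dep}\approx2.98$.

**Remark 4.2.** If independence were known, every fixed angle would be detectable for $\theta>\sqrt\gamma$. Indeed, let $g$ vanish near the support of $\mu$, and let $g(\ell_\vartheta)=1/q_\vartheta$ for $\vartheta$ near $[\theta,M\theta]$. Conditioning on one panel in Lemma B.1 gives ${\rm tr}\{g(S_1)g(S_2)\}-{\rm tr}(P_1P_2)\to0$. So for large $\gamma$, dropping independence raises the required strength from order $\sqrt\gamma$ to order $\gamma$.

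### 4.3 Jointly stationary panels

The boundaries for consistent testing do not move under joint stationarity.

**Proposition 4.4.** *Let $T_1=T_2=T$. Restrict all hypotheses to $T$ consecutive observations of a jointly strictly stationary, ergodic process whose two panels are uncorrelated at all leads and lags. Whenever Propositions 4.1–4.3 give the limit one, the restricted risk has a positive lower limit.*

### 4.4 Proof idea

Example 2.1 gives the lower bounds for pervasive factors. For weak factors, we draw the loading directions at random and reveal a small amount of Gaussian side information. This makes the posterior of each direction exactly invariant under a product of finitely many orthogonal groups. The linearization used here is the Hubbard–Stratonovich device; see Bauerschmidt and Bodineau (2019) and El Alaoui and Montanari (2022).

Any point on the orbit of the true direction can replace it without changing the law of that panel. If the two orbits meet, a common point turns the alternative into a null model (Lemma D.1). We show that the orbits meet whenever the parameters lie strictly outside the region where the tests succeed.

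## 5 Conclusions

Leaving the dependence between subjects unrestricted has an exact price in the Gaussian model. It changes the detection rate for pervasive factors and creates new phase transitions for weak ones. Much of this price is paid even when the panels are in fact independent.

Our upper bounds use white noise of known variance, and the weak-factor results assume equal sample sizes. We do not treat the behavior exactly on the boundaries. The least favorable null models couple observations up to order $T$ apart, so the lower bounds do not apply if a uniform mixing rate is imposed on the pair of panels. They show that some such joint assumption is needed to do better.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.

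Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Cébron, G., Dahlqvist, A. and Gabriel, F. (2022). Freeness of type B and conditional freeness for random matrices. arXiv:2205.01926.

Cébron, G. and Gilliers, N. (2022). Asymptotic cyclic-conditional freeness of random matrices. arXiv:2207.06249.

Chandak, R. and Yun, H. (2026). Cross-subspace alignment and dimension selection: asymptotic geometry and phase transitions. arXiv:2611.35181.

Cocci, M. D. and Plagborg-Møller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

Collins, B. and Male, C. (2014). The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.* 47.

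Düker, M.-C. and Pipiras, V. (2024). Testing common structure in high-dimensional factor models: change-point and two-sample procedures. arXiv:2403.19818, revised version.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Fan, J., Li, Y., Xia, N. and Zheng, X. (2024). Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939.

Hang, D., Tang, Y., Wang, R. and Wang, X. (2026). Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.

Koo, B., Wong, B. and Zhong, Z.-Y. (2023). Disentangling structural breaks in factor models for macroeconomic data. arXiv:2303.00178.

Krzanowski, W. J. (1979). Between-groups comparison of principal components. *J. Amer. Statist. Assoc.* 74.

Lehner, F. (2001). On the computation of spectra in free probability. *J. Funct. Anal.* 183.

Liao, Y. and Todorov, V. (2024). Changes in the span of systematic risk exposures. *Quant. Econ.* 15.

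Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* 65.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* 131.

Silin, I. and Fan, J. (2020). Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810.

Yoon, C., Kim, M., Jung, S. and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

## A Proof of Proposition 4.1

Two reductions are used in all appendices. Lower bounds need only be proved for $r=1$, because appending $r-1$ independent coordinates of variance $1+\theta_k$ to panel $k$ adds $r-1$ common loading directions and preserves $\varphi$. Upper bounds are proved along an arbitrary sequence of models, which gives uniformity. Passing to a subsequence, we may assume that the eigenvalues of $\Lambda_k'\Lambda_k/\theta_k$ converge.

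*Lower bounds.* In Example 2.1, take $v=t_1^2\rho_1\rho_2/4$ with $t<t_1<2$. Then $\delta\|F^1\|\|F^2\|\to t_1^2/4<1$. So the mixtures with $(\sigma,\omega)=(1,-\delta)$ and $(-1,\delta)$ are at total variation distance $o(1)$. The strengths $\theta_k(1+\|g\|^2)$ are admissible w.h.p. For $\sigma=-1$,
$$\varphi=2\arctan\|g\|=(t_1+o_p(1))\sqrt{\rho_1\rho_2},$$
which exceeds $\phi$ w.h.p. Hence $\mathcal R_{\rm dep}\to1$. If $t<t_1<\sqrt2$, the pair $(1,-2\delta)$, $(-1,0)$ gives $\mathcal R_{\rm ind}\to1$ in the same way.

*Upper bounds.* Consider one panel and drop $k$. Let $U$ and $U_\perp$ be orthonormal bases of the loading space and its complement, and put $p=d-r$. The matrix $Z=U_\perp'X$ is standard Gaussian and independent of $U'X$. Let $V$ be an orthonormal basis of the row space of $U'X$, and put $\Xi=Z'Z-pI_T$. Then
$${\rm E}\|\Xi V\|_F^2=rp(T+1),\qquad{\rm E}\|V'\Xi V\|_F^2=r(r+1)p,\qquad\|\Xi\|=O_p(d+T).$$
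By interlacing, $\lambda_r(S)\ge\lambda_r(U'SU)\ge\theta(1-o_p(1))$.

Let $\widehat V$ hold the $r$ leading right singular vectors of $X$, and put $W=(I-VV')\widehat V$. Projecting the equation $X'X\widehat V=T\widehat V\widehat L$ gives $W(T\widehat L-pI)=(I-VV')\Xi\widehat V$. Therefore
$$\|W\|\le\frac{\|\Xi V\|}{T\lambda_r(S)-p-\|\Xi\|}=O_p\big((dT)^{-1/2}\big),$$
and
$$\|\widehat V'\Xi\widehat V\|\le\|V'\Xi V\|+2\|\Xi V\|\|W\|+\|\Xi\|\|W\|^2=O_p(\sqrt d).$$
Since $U_\perp'\widehat U=Z\widehat V(T\widehat L)^{-1/2}$, it follows that
$$\widehat U'(I-P)\widehat U=(d/T)\widehat L^{-1}+O_p(\rho^2/\sqrt d).$$
Thus $\widetilde U=UH+N$ with $U'N=0$ and
$$H'H=I_r+O_p(\rho^2/\sqrt d),\qquad\|N\|\le\rho(1+o_p(1)).\tag{A.1}$$

The law of $NN'$ is invariant under rotations fixing the loading space pointwise. Hence ${\rm E}\big[NN'/\|N\|_F^2\big]=(I-P)/p$. For any $d\times r$ matrix $B$ independent of the panel, this gives $\|B'N\|=O_p(\rho\|(I-P)B\|/\sqrt d)$.

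Apply this with $B$ equal to the basis $U$ of the other panel, for which $\|(I-P)B\|=\sin\varphi$. Expanding $\widetilde U_1'\widetilde U_2$ and using $\sigma_{\min}(U_1'U_2)=\cos\varphi$, we obtain
$$|D-(1-\cos\varphi)|\le\|N_1'N_2\|+O_p\Big(\frac{\rho_1^2+\rho_2^2+\sin^2\varphi}{\sqrt d}\Big).\tag{A.2}$$
By Assumption P, the last term is $o_p(\rho_1\rho_2+1-\cos\varphi)$. By (A.1), $\|N_1'N_2\|\le(1+o_p(1))\rho_1\rho_2$. For independent panels, taking $B=N_2$ improves this to $O_p(\rho_1\rho_2/\sqrt d)$.

Up to $o_p(1)$, the ratio $D/(\rho_1\rho_2)$ is therefore at most $1$ under $H_0$. It is at least $t^2/2-1$ under $H_{\rm dep}(\phi)$, and at least $t^2/2$ under $H_{\rm ind}(\phi)$. ∎

## B Auxiliary results

On the support of $\mu$,
$$\partial_\vartheta\,c_\vartheta(x)^{-1}=\gamma^{-1}\{1-x/(1+\vartheta)^2\}>0.\tag{B.1}$$
So $c_\vartheta$ decreases and $q_\vartheta$ increases in $\vartheta$. The first lemma is known; see Baik and Silverstein (2006) for (i) and Noiry (2021) for the limiting measures in (ii).

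**Lemma B.1.** *Consider one panel under Assumption W. Let the nonzero eigenvalues of $\Lambda\Lambda'$ converge to $\vartheta_1,\dots,\vartheta_r>\sqrt\gamma$, with unit eigenvectors $v_j$.*

*(i) The $r$ leading eigenvalues of $S$ converge to the $\ell_{\vartheta_j}$. The others approach the support of $\mu$ uniformly, and their empirical distribution converges to $\mu$.*

*(ii) Let $g$ be bounded, and continuous $\mu$-almost everywhere and at each $\ell_{\vartheta_j}$. Then $x'(g(S)-\bar g)y\to0$ for any deterministic unit vectors $x,y$, where*
$$\bar g=\sum_j\Big\{q_{\vartheta_j}g(\ell_{\vartheta_j})+\int gc_{\vartheta_j}\,d\mu\Big\}v_jv_j'+\Big(\int g\,d\mu\Big)(I-P).$$

*Proof of (ii):* Let $W$ be an orthonormal basis of a space of dimension $r+2$ containing ${\rm col}(\Lambda)$, $x$ and $y$. Put $A=W'X$, and let $Z$ hold the remaining coordinates of $X$, which are independent of $A$. For nonreal $z$, the Schur complement formula gives
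$$W'(S-z)^{-1}W=-z^{-1}\big\{I+T^{-1}A(Z'Z/T-z)^{-1}A'\big\}^{-1}.$$
The matrix in braces equals $I+m(z)W'(I+\Lambda\Lambda')W+o_p(1)$. Here $m$ is the limiting Stieltjes transform of $Z'Z/T$, which solves $zm^2+(z+1-\gamma)m+1=0$. This equation yields
$$\frac{-1}{z(1+m)}=\int\frac{d\mu(s)}{s-z},\qquad\frac{-1}{z\{1+(1+\vartheta)m\}}=\frac{q_\vartheta}{\ell_\vartheta-z}+\int\frac{c_\vartheta(s)\,d\mu(s)}{s-z}.$$
Convergence of Stieltjes transforms and polarization finish the proof. ∎

The next lemma constructs vectors that two independent matrices map to nearly the same point. Its key step (B.2) is a form of the conditional freeness in Cébron et al. (2022) and Cébron and Gilliers (2022). The recursion and the conditioning argument are in the style of Rangan et al. (2019).

Let $\mathcal W$ be a deterministic subspace of fixed dimension, with projection $P$, and put $\Pi=I-P$. Let $\mathcal A_1,\mathcal A_2$ be independent finite families of symmetric random matrices with bounded norms. Assume that the law of each family is invariant under conjugation by rotations fixing $\mathcal W$ pointwise.

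**Lemma B.2.** *Suppose that $I,f_k,f_k^2\in{\rm span}\,\mathcal A_k$, that $\overline{\rm tr}f_k\to b>0$, and that $\overline{\rm tr}f_k^2\to(1+\kappa)b^2$ with $\kappa<1$. Let $x,x_1,x_2\in\mathcal W$ be bounded and deterministic, with $Pf_kx_k-x\to0$. For every $\eta>0$ there are random vectors $z_1,z_2$ such that, for $k=1,2$,*

*(i) $\|f_k(x_k+z_k)-x-b(z_1+z_2)\|\le\eta$ w.h.p.;*

*(ii) $PAz_k\to0$ and $z_k'Az_k-\|z_k\|^2\,\overline{\rm tr}A\to0$ for all $A\in{\rm span}\,\mathcal A_k$.*

*Their norms are bounded w.h.p. by a constant not depending on $\eta$.*

*Proof:* Call a matrix centered if its normalized trace tends to zero. We first show that
$$PA_1\cdots A_{m-1}\Pi A_mP\to0,\qquad m\ge2,\tag{B.2}$$
for centered matrices taken alternately from the two spans.

By invariance, we may conjugate the family not containing $A_m$ by an independent Haar rotation $O$ fixing $\mathcal W$, and then condition on both families. Apply the product to a vector of $\mathcal W$, from right to left. After the fixed factor $\Pi A_m$, each step applies $O'$ or $O$ to the current input and then a fixed centered matrix $A$. Given the earlier steps, $O$ is a Haar isometry between the orthogonal complements of the vectors already revealed.

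Suppose the input has vanishing projection on the span of $\mathcal W$ and all earlier inputs and outputs. Its image is then $y+o_p(1)$, where $y$ is conditionally uniform on a bounded sphere in a subspace of bounded codimension. Hence the projection of $Ay$ on $y$ tends to zero, and so does its projection on any earlier vector. The next input therefore has the same property. Induction gives (B.2).

Now put $B_k=f_k/b-I$ and $k'=3-k$, and define
$$z_{k,1}=\Pi B_{k'}x_{k'},\qquad z_{k,m+1}=B_{k'}z_{k',m},\qquad z_k=\sum_{m\le n}z_{k,m}.$$
For $A\in{\rm span}\,\mathcal A_k$, let $A^\circ=A-(\overline{\rm tr}A)I$. By (B.2), $Pz_{k,m}\to0$ and $PA^\circ z_{k,m}\to0$. Writing the leftmost $\Pi$ as $I-P$ gives $z_{k,l}'A^\circ z_{k,m}\to0$ as well. This proves (ii), for $z_k$ and for each $z_{k,m}$.

Taking $A=B_k^2$ gives $\|z_{k',m+1}\|^2=\kappa\|z_{k,m}\|^2+o_p(1)$, so the terms decay geometrically. Finally,
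$$f_k(x_k+z_k)=Pf_kx_k+b(z_1+z_2)+bz_{k',n+1},$$
which gives (i) for large fixed $n$. ∎

**Lemma B.3.** *Let $C_1,C_2$ be independent, rotation invariant symmetric matrices with spectra in a fixed interval $[1,C]$. Suppose both empirical spectral distributions converge to $\nu$. Then, for every $\omega<1$,*
$$\lambda_{\min}(C_1+C_2)\ge2\omega+\Big(\int\frac{d\nu(s)}{s-\omega}\Big)^{-1}-o_p(1).$$

*Proof:* Let $W_1,W_2$ be independent normalized GOE matrices. Schultz (2005) proved that the norm of any polynomial in $W_1,W_2$ converges to its norm at free semicircular variables $s_1,s_2$. By polynomial approximation, for continuous $g$, $\lambda_{\min}(g(W_1)+g(W_2))$ converges to the bottom of the spectrum of $g(s_1)+g(s_2)$.

As in Collins and Male (2014), couple $W_k$ and $C_k$ so that they have the same ordered eigenvectors. Let $Q$ be the quantile function of $\nu$, extended by $1$ to negative arguments. Let $g(s)$ be the average of $Q$ over $[F(s)-2\delta,F(s)-\delta]$, where $F$ is the semicircular distribution function. Then $g\ge1$ is continuous and $g(W_k)\preceq C_k+o_p(1)I$. The law of $g(s_k)$ tends to $\nu$ as $\delta\to0$.

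It remains to bound the free sum (compare Lehner, 2001). Put $m_k=g(s_k)-\omega$, and let $\beta$ be the trace of $m_k^{-1}$. On the $L^2$ space of $s_k$, the Cauchy–Schwarz inequality shows that $\beta m_k$ dominates the projection onto the constants. On the free product space, $\beta m_k$ therefore dominates the projection onto the words not beginning with the letter $k$. These two projections sum to at least $I$, so $m_1+m_2\succeq I/\beta$. Let $\delta\to0$. ∎

## C Upper bounds for weak factors

*Proof of Proposition 4.2(ii):* By Lemma B.1(i), w.h.p. $G_k$ and $G_k^{-1}$ are fixed functions of $S_k$ to which Lemma B.1(ii) applies.

Under $H_0$, let $\mathcal U$ be the common loading space. By (B.1), the limiting eigenvalues of $G_k^{-1}$ compressed to $\mathcal U$ satisfy
$$q_{\vartheta_j}-\int c_{\vartheta_j}w^{-1}d\mu\ge q-J>0.$$
So w.h.p. $G_k$ is positive definite on $G_k^{-1}\mathcal U$. The complement of this space with respect to the form $G_k$ is $\mathcal U^\perp$. Since $G_k$ is invertible with exactly $r$ positive eigenvalues, it is negative definite on $\mathcal U^\perp$. This holds for both panels, whatever their joint law. Hence $\lambda_{r+1}(G_1+G_2)<0$ w.h.p.

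Under the alternative, put $a_-=q-\int cw\,d\mu$. By (3.1), $a_--\tau^2b=q-J>0$. By (B.1), the deterministic equivalent of $G_1+G_2$ is at least $(a_-+b)(P_1+P_2)-2bI$. Also $\lambda_{r+1}(P_1+P_2)=1-\cos\varphi$. On the span of the $r+1$ leading eigenvectors of $P_1+P_2$, the equivalent is therefore at least
$$(a_-+b)(1-\cos\phi)-2b=(1-\cos\phi)(q-J)>0,$$
where we used $2/(1-\cos\phi)=1+\tau^2$. This span is deterministic, so $\lambda_{r+1}(G_1+G_2)>0$ w.h.p. ∎

*Proof of the upper bound in Proposition 4.3(ii):*

*Step 1: the root.* The function $b$ is strictly decreasing. By the Cauchy–Schwarz inequality,
$$\frac{\partial(bJ)}{\partial(\tau^2)}=\frac12\Big\{b^2-\int\frac w{c+\tau^2}\,d\mu\int w(c+\tau^2)\,d\mu\Big\}\le0.$$
So $2b(q+J)$ decreases strictly from $2$ to $2\alpha$, and $\tau_0$ exists and is unique. The same inequality gives $a(q+J)>(q+\int c\,d\mu)^2=1$. Thus $a>2b$ at $\tau_0$, and $\phi_0$ is well defined.

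At $\tau_0$, the definition of $w$ and (3.1) give
$$q+\int cw^2d\mu+\tau^2\int w^2d\mu=1=2ab+2\tau^2b^2.$$
By Jensen's inequality, $q+\int cw^2d\mu\ge a^2>2ab$. Hence $\int w^2d\mu<2b^2$. If $\phi>\phi_0$, we can therefore fix $\tau>\tau_0$ with
$$2(q+J)<\frac1b,\qquad\int w^2d\mu<2b^2,\qquad0<\Big(1-\frac ba\Big)(1+\cos\phi)<1.\tag{C.1}$$

*Step 2: the null.* Write $f_k=f(S_k)$. We have
$$q_\vartheta f(\ell_\vartheta)=q+\int(c-c_\vartheta)w\,d\mu,\qquad q_\vartheta=q+\int(c-c_\vartheta)\,d\mu.$$
So $f$ is continuous, at most one and bounded away from zero. The Cauchy–Schwarz inequality gives $q_\vartheta/f(\ell_\vartheta)\le q+\int(c-c_\vartheta)w^{-1}d\mu$. By Lemma B.1, $f_k^{-1}$ compressed to the loading space is then at most $q+J+o_p(1)$. By the first inequality in (C.1), Test 3 accepts w.h.p. under $H_0$.

*Step 3: the alternative.* Let $\mathcal W$ have dimension $2r$ and contain both loading spaces. Put $H=f_1^{-1}+f_2^{-1}-I/b$. Apply Lemma B.3 to the compressions of $f_k^{-1}$ to $\mathcal W^\perp$, with $\nu$ the law of $1/w$ under $\mu$. The bound equals $1/b$ at $\omega=0$. Its derivative there is $2-b^{-2}\int w^2d\mu>0$. So w.h.p. the compression $H_\perp$ of $H$ to $\mathcal W^\perp$ is bounded below by a positive constant.

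It follows that $H$ has as many nonpositive eigenvalues as its Schur complement
$$H_{\mathcal W}=PHP-PH\Pi H_\perp^{-1}\Pi HP.$$
By the choice of $f$, the deterministic equivalent of $f_k$ is $\bar f_k=aP_k+b(I-P_k)$. Put
$$\bar H=\bar f_1^{-1}+\bar f_2^{-1}-I/b=b^{-1}\{I-(1-b/a)(P_1+P_2)\}.$$

For a unit vector $x\in\mathcal W$, apply Lemma B.2 with $x_k=\bar f_k^{-1}x$, and put $v=x+b(z_1+z_2)$. Then w.h.p. $f_k^{-1}v=x_k+z_k+O(\eta)$, so $Hv=\bar Hx+O(\eta)$. Moreover $Pv-x\to0$ and $\bar Hx\in\mathcal W$. The identity
$$H_{\mathcal W}Pv=PHv-PH\Pi H_\perp^{-1}\Pi Hv$$
now shows that $H_{\mathcal W}x-\bar Hx\to0$, since $\eta$ is arbitrary.

Finally, $\lambda_r(P_1+P_2)=1+\cos\varphi$. By the last inequality in (C.1), the $r$th smallest eigenvalue of $\bar H$ on $\mathcal W$ is bounded below by a positive constant. So w.h.p. $H$ has at most $r-1$ nonpositive eigenvalues, and Test 3 rejects. ∎

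## D Lower bounds for weak factors

### D.1 Side information and orbits

Let $r=1$ and $\Lambda=\sqrt\theta\,u$, with $u$ uniform on the unit sphere. The likelihood of $u$ is proportional to $\exp(\beta u'Su/2)$, where $\beta=T\theta/(1+\theta)$.

Fix a small $\epsilon>0$. Cover a neighborhood of the support of $\mu$ by disjoint intervals $\mathcal I_1,\dots,\mathcal I_K$ of length at most $\epsilon$, with masses $\mu_j>0$ and $\mu$-null endpoints. Put $\delta(s)=s-\inf\mathcal I_j+\epsilon$ on $\mathcal I_j$ and $\delta=0$ elsewhere. With $\Delta=\delta(S)$ and an independent $\zeta\sim\mathcal N(0,I_d)$, let
$$h=\beta\Delta u+(\beta\Delta)^{1/2}\zeta,\qquad Y=(X,h).$$
The posterior density of $u$ given $Y$ is proportional to
$$\exp\{\beta u'(S-\Delta)u/2+h'u\}.\tag{D.1}$$

Let $V_j$ be the spectral projection of $S$ for $\mathcal I_j$. Let $E_j$ project onto ${\rm col}(V_j)\cap h^\perp$, and put $E_0=I-\sum_{j\ge1}E_j$. Let $\mathcal G$ be the product of the orthogonal groups of the spaces ${\rm col}(E_j)$, $j\ge1$. The matrix $S-\Delta$ is scalar on each ${\rm col}(V_j)$, so (D.1) is invariant under $\mathcal G$. The orbit of $u$ is
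$$\mathcal O=\{v:\ E_0v=E_0u,\ \ \|E_jv\|=\|E_ju\|\ \text{ for }j\ge1\}.$$

We need the limits of these projections, given $u$. By Lemma B.1, $E_0$ has rank $K+1$ w.h.p., and
$$\|E_ju\|^2=\|V_ju\|^2-\frac{(u'V_jh)^2}{\|V_jh\|^2}\to\int_{\mathcal I_j}c\,d\mu-\frac{\big(\int_{\mathcal I_j}\delta c\,d\mu\big)^2}{\int_{\mathcal I_j}\{\delta^2c+\delta\gamma(1+\theta)/\theta\}\,d\mu}=:\mu_jc_j.$$
Since $\epsilon\le\delta\le2\epsilon$ on $\mathcal I_j$, the subtracted term is $O(\epsilon\mu_j)$. Hence $c_j=c+O(\epsilon)$ on $\mathcal I_j$, and $q_0:=1-\sum\mu_jc_j=q+O(\epsilon)$.

The law of the projections is invariant under rotations fixing $u$. Therefore, uniformly over deterministic unit vectors $x,y$,
$$\begin{aligned}x'E_0y&=q_0(x'u)(u'y)+o_p(1),\\ x'E_jy&=\mu_jx'y+\mu_j(c_j-1)(x'u)(u'y)+o_p(1),\qquad j\ge1.\end{aligned}\tag{D.2}$$

Now draw $(u_1,u_2)$ uniformly among pairs of unit vectors with $u_1'u_2=\cos\phi$, and draw $Y_1$ given $u_1$. We generate the second panel in one of two ways:

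- (ind) Draw $Y_2$ independently given $u_2$.
- (dep) Put $Y_2=(\Gamma X^1,\Gamma h_1)$, where $\Gamma=I-2nn'$ and $n=(u_1-u_2)/\|u_1-u_2\|$. The reflection $\Gamma$ exchanges $u_1$ and $u_2$.

Given $(u_1,u_2)$, the data follow a law in $H_{\rm ind}(\phi)$ or $H_{\rm dep}(\phi)$, respectively. Both constructions are symmetric in the panels. Write $E_{kj},\mathcal G_k,\mathcal O_k$ for the objects of panel $k$.

**Lemma D.1.** *In either construction, $\mathcal R_\bullet(\phi)\ge{\rm P}(\mathcal O_1\cap\mathcal O_2\ne\emptyset)$.*

*Proof:* Given $Y_1$, the law of $(u_1,\mathcal O_2)$ is invariant under $\mathcal G_1$. In case (ind), this follows from (D.1), because $(u_2,Y_2)$ is drawn equivariantly given $u_1$. In case (dep), the law of $(u_1,u_2)$ is invariant. Replacing this pair by $(Gu_1,Gu_2)$, with $G\in\mathcal G_1$, turns $\mathcal O_2=\Gamma\mathcal O_1$ into $G\Gamma G'\mathcal O_1=G\mathcal O_2$.

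Let $\xi$ be an independent standard Gaussian vector. If the orbits meet, let $\tilde u_1=\tilde u_2$ maximize $\xi'v$ over $\mathcal O_1\cap\mathcal O_2$. The maximizer is almost surely unique, because the support function of a compact set is differentiable almost everywhere. If the orbits do not meet, put $\tilde u_k=u_k$.

Given $Y_k$, the vectors $\tilde u_k$ and $u_k$ have $\mathcal G_k$-invariant laws and lie on the same orbit. Applying an independent Haar element of $\mathcal G_k$ shows that their laws agree. Thus $(\tilde u_k,X^k)$ has the law of $(u_k,X^k)$.

Let $Q$ be the reflection exchanging $\tilde u_1$ and $\tilde u_2$, with $Q=I$ if they coincide. The pairs $(\tilde u_1,QX^2)$ and $(\tilde u_2,X^2)$ have rotation invariant laws and lie on the same orbit of the full orthogonal group. So their laws agree too. Given $\tilde u_1$, the pair $(X^1,QX^2)$ therefore follows a law in $H_0$. It equals $(X^1,X^2)$ whenever the orbits meet. Hence, for every test,
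$${\rm E}\,\psi(X^1,QX^2)+{\rm E}\{1-\psi(X^1,X^2)\}\ge{\rm P}(\mathcal O_1\cap\mathcal O_2\ne\emptyset).\qquad∎$$

### D.2 Proof of Proposition 4.2(i)

Use construction (dep). A point of $\mathcal O_1$ orthogonal to $n$ is fixed by $\Gamma$, so it lies in both orbits. The orbit $\mathcal O_1$ is a product of spheres, which are connected w.h.p. Thus $\{n'v:v\in\mathcal O_1\}$ is the interval with endpoints
$$n'E_{10}u_1\pm\sum_{j\ge1}\|E_{1j}u_1\|\,\|E_{1j}n\|.$$
We have $n=\sin(\phi/2)(u_1+\tau x)$ for a unit vector $x\perp u_1$. By (D.2), the endpoints converge to
$$\sin(\phi/2)\Big\{q_0\pm\sum_j\mu_j\sqrt{c_j(c_j+\tau^2)}\Big\}.$$
If $J(\tau)>q$ and $\epsilon$ is small, these limits have opposite signs. Lemma D.1 completes the proof. ∎

### D.3 Proof of the lower bounds in Proposition 4.3

In both cases there is a $\tau>0$ with
$$2a^2+2\tau^2b^2-1>\frac{2a^2}{1+\cos\phi}.\tag{D.3}$$
If $\alpha>1/2$, any large $\tau$ works, since $\tau^2b^2\to\alpha$. If $\alpha<1/2$, take $\tau=\tau_0$. The left side is then $2a(a-b)$ by (3.1), and (D.3) is equivalent to $\phi<\phi_0$.

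Use construction (ind) and condition on $(u_1,u_2)$. We show that the orbits meet w.h.p. We first build a vector whose block norms are slightly too small, and then fill the gaps exactly.

*Step 1: discretization.* Put
$$w_j=\sqrt{\frac{c_j-\epsilon}{c_j+\tau^2}},\qquad f_k=E_{k0}+\sum_{j\ge1}w_jE_{kj}.$$
For the rest of the proof, redefine $a,b$ and define $m,\kappa$ by
$$a=q_0+\sum\mu_jc_jw_j,\quad b=\sum\mu_jw_j,\quad m=q_0+\sum\mu_jc_jw_j^2,\quad(1+\kappa)b^2=\sum\mu_jw_j^2.$$
Fix $\epsilon$ so small that (D.3) still holds.

Let $\mathcal W$ be a three-dimensional space containing $u_1$ and $u_2$. The shortest vector with $u_1'x=u_2'x=a$ has squared norm $2a^2/(1+\cos\phi)$. By (D.3), there is therefore an $x\in\mathcal W$ with
$$u_1'x=u_2'x=a,\qquad\|x\|^2=2a^2+2\tau^2b^2-1+\epsilon.$$
The definition of $w_j$ gives $m+(1+\kappa)\tau^2b^2=1-\epsilon$. Consequently,
$$m+\|x\|^2-2a^2=(1-\kappa)\tau^2b^2.\tag{D.4}$$
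Since $m\ge a^2$ and $\|x\|^2>a^2$, we have $0\le\kappa<1$.

*Step 2: an approximate common point.* Put $x_k=u_k+(x-au_k)/b$. By (D.2), $Pf_kx_k-x\to0$. Apply Lemma B.2 to the families $\{E_{k0},\dots,E_{kK}\}$, and put
$$y_k=x_k+z_k,\qquad t_k=\frac{\|x\|^2-a^2}{b^2}+\|z_k\|^2.$$
Below, $\approx$ means equality w.h.p. up to $C\eta$, with $C$ independent of $\eta$. By Lemma B.2(ii) and (D.2),
$$E_{k0}y_k\approx E_{k0}u_k,\qquad\|E_{kj}y_k\|^2\approx\mu_j(c_j+t_k).\tag{D.5}$$

Lemma B.2(i) reads $(f_1-bI)y_1\approx(a-b)u_1+bz_2$. Taking squared norms and using (D.5) and $Pz_2\to0$, we get
$$m-2ab+b^2+\kappa b^2t_1\approx(a-b)^2+b^2t_2-(\|x\|^2-a^2).$$
By (D.4), this says $t_2-\kappa t_1\approx(1-\kappa)\tau^2$. The same holds with the indices exchanged, so $t_1\approx t_2\approx\tau^2$.

The vector $v=x+b(z_1+z_2)$ satisfies $v\approx f_ky_k$ for both $k$. Hence
$$E_{k0}v\approx E_{k0}u_k,\qquad\|E_{kj}v\|^2\approx\mu_j(c_j-\epsilon).$$

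*Step 3: the linear constraints.* Condition on the first panel, and apply (D.2) for the second panel to orthonormal bases of the spaces ${\rm col}(E_{1i})$. This gives
$${\rm tr}(E_{10}E_{20})\to q_0^2\cos^2\phi<1,\qquad\overline{\rm tr}(E_{1i}E_{2j})\to\mu_i\mu_j\quad(i,j\ge1).\tag{D.6}$$
So $\|E_{10}E_{20}\|$ is bounded away from one w.h.p. We can therefore change $v$ by $O(\eta)$ so that $E_{k0}v=E_{k0}u_k$ holds exactly for both $k$. The remaining gaps are
$$g_{kj}=\|E_{kj}u_k\|^2-\|E_{kj}v\|^2\approx\epsilon\mu_j.$$
For both $k$, their sum over $j\ge1$ is exactly $1-\|v\|^2$.

*Step 4: the quadratic constraints.* Let $\mathcal L$ be the orthogonal complement of ${\rm col}(E_{10})$, ${\rm col}(E_{20})$ and all the vectors $E_{kj}v$. Its codimension is bounded w.h.p. It suffices to find $s\in\mathcal L$ with $\|E_{kj}s\|^2=g_{kj}$ for all $k$ and $j\ge1$, because then $v+s\in\mathcal O_1\cap\mathcal O_2$.

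Let $\xi\sim\mathcal N(0,I_d/d)$ be independent of everything else. For arrays $p=(p_{kj})$ with $\sum_j\mu_jp_{kj}=0$ for both $k$, put
$$s(p)=P_{\mathcal L}\Big(I+\sum_{k,j}p_{kj}E_{kj}\Big)\xi,\qquad\Phi(p)=\Big(\frac{\|E_{kj}s(p)\|^2}{\|s(p)\|^2}\Big)_{k,j}.$$
The map $\Phi$ takes values in a product of two simplices. Each $\|E_{kj}s(p)\|^2$ is a quadratic polynomial in $p$ whose coefficients are bounded w.h.p. Quadratic forms in $\xi$ converge to normalized traces. So by (D.6), the constant term tends to $\mu_j$ and the linear term tends to $2\mu_jp_{kj}$.

Thus $\Phi(0)\to(\mu_j)_{k,j}$. The derivative of $\Phi$ at zero converges to an isomorphism onto the tangent space of the product of simplices, and its second derivatives are bounded near zero. By the inverse function theorem, the image of $\Phi$ contains w.h.p. a relative neighborhood of $(\mu_j)_{k,j}$ whose radius does not depend on $\eta$.

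For small $\eta$, this neighborhood contains $\big(g_{kj}/(1-\|v\|^2)\big)_{k,j}$. Rescaling the corresponding $s(p)$ gives the required $s$. Lemma D.1 completes the proof. ∎

## E Remaining proofs

*Proof of Corollary 4.1:* By (B.1), $\alpha$ and $J(1)$ decrease strictly to zero in $\theta$, while $q$ increases from zero to one. Since $\mu$ has mean one, Jensen's inequality gives
$$\alpha\ge\Big(\int c^{-1}d\mu\Big)^{-1}=\Big(1+\frac{\theta^2}{\gamma(1+\theta)}\Big)^{-1}.$$
So $\theta_{\rm ind}$ exists and satisfies $\theta_{\rm ind}^2\ge\gamma(1+\theta_{\rm ind})$. Since $c$ is positive and not constant, the Cauchy–Schwarz inequality gives
$$\alpha<1-q<J(1)<\sqrt{(1-q)(2-q)}.$$
This yields the existence of $\theta_{\rm dep}$ and part (ii).

Part (i) follows from Propositions 4.2 and 4.3 when $\theta>\sqrt\gamma$. Adding independent noise and rescaling multiplies all strengths by any chosen factor below one. So both risks are nonincreasing in $\theta$, which covers $\theta\le\sqrt\gamma$.

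For (iii), repeat Lemma D.1 with $Y_k$ consisting of $\widehat P_k$ and the eigenvalues of $S_k$. Take $\mathcal G_k$ to be the stabilizer of the leading eigenvector $\hat u_k$. The resulting null law of $(Y_1,Y_2)$ extends to the full data by drawing each panel from its conditional law.

Choose signs so that $\hat u_k'u_k>0$. The orbit $\mathcal O_k$ consists of the unit vectors at a fixed angle from $\hat u_k$, and this angle tends to $\arccos\sqrt q$. The orbits therefore meet w.h.p. if the limit of $\hat u_1'\hat u_2$ lies in $(2q-1,1)$. The component of $\hat u_k$ orthogonal to $u_k$ has a uniform direction. So the limit is $q\cos\phi$ in case (ind), and $1-2q\sin^2(\phi/2)$ in case (dep). It lies in the stated interval for every $\phi\in(0,\pi/2]$ if $q<1/2$ and $q<2/3$, respectively. ∎

*Proof of Proposition 4.4:* The conditions giving the limit one are strict and depend continuously on $t$ or $\gamma$. They therefore remain true with $L=\lceil(1+\delta)T\rceil$ observations, for some fixed $\delta>0$.

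Take any joint law for panels of length $L$. Concatenate independent copies along $\mathbb Z$, shift by a uniform phase in $\{0,\dots,L-1\}$, and multiply each $X_t^2$ by an independent random sign. The resulting process is strictly stationary and ergodic. Its panels follow (2.1) with the same loadings and are uncorrelated at all leads and lags. They are independent if the original panels were.

With probability $\pi=(L-T+1)/L$, the observed window lies within one copy. Any test for the restricted problem thus yields a test for length $L$, obtained by randomizing the signs and choosing a uniform window. Each error probability of the former is at least $\pi$ times that of the latter. So the restricted risk is at least $\pi$ times the unrestricted risk at length $L$, and this product tends to $\delta/(1+\delta)$. ∎
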